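# Synchronizing heterogeneous minimum-phase agents on any exosystem with a global attractor by scalar diffusive coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Isidori, Marconi and Casadei synchronize heterogeneous nonlinear agents by first synchronizing identical reference generators, each of which transmits one scalar. Their exosystem must be in observability canonical form, globally Lipschitz, and input-to-state stable relative to a compact set. We require only a locally Lipschitz exosystem on $\mathbb R^d$ with a globally asymptotically stable compact invariant set. For every fixed connected directed graph, we construct identical time-invariant generators of order $d+2$, linearly coupled through one scalar with a graph-dependent gain. They synchronize globally and exponentially, and their steady states reproduce exactly those of the exosystem.

The transmitted scalar is not the reference output. With at most two more states it can be made arbitrarily close to that output in steady state. A topological obstruction shows that equality is in general impossible for identical locally Lipschitz generators of any order. Finally, for smooth data, internal-model regulators yield semiglobal output consensus of weakly minimum-phase agents of relative degree one.

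## 1. Introduction

Non-identical systems can agree on a nontrivial trajectory only if they share a model of it [1], [2]. Isidori, Marconi and Casadei [3] turned this principle into a two-step design for nonlinear agents. Copies of an exosystem are synchronized by exchanging one scalar, and each agent tracks its own copy. Thanks to [4], the second step needs no structural assumption on the exosystem. The first step, Proposition 1 of [3], needs three: the exosystem has the form $y^{(d)}=\phi(y,\dots,y^{(d-1)})$, the function $\phi$ is globally Lipschitz, and the system is input-to-state stable relative to a compact invariant set.

That design has since been extended to switching graphs [5], [6]. Other classes of systems can be synchronized by output coupling under semipassivity and minimum-phase conditions [7], or under conditions on a contraction metric [8], [9]. General Lipschitz dynamics can be handled if the whole state is exchanged [10]. To our knowledge, no earlier result gives global synchronization on a general nonlinear exosystem by a time-invariant protocol with a scalar channel.

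We show that such a protocol exists for every locally Lipschitz exosystem with a global attractor, on every fixed connected graph (Theorem 1). No observability is assumed. The common trajectory converges exponentially to a solution of the exosystem. The coupling gain is linear in the high-gain parameter, rather than of degree $d$, and there is no peaking. In return, the generators have two extra states and transmit a modulated signal instead of the reference output. This last change can be made arbitrarily small, but cannot in general be avoided (Corollaries 1 and 2).

Several ingredients are known. The two-step architecture and the high-gain domination come from [3]. The linear part of our network is Tuna's array of skew-symmetric systems [11]. Designing a scalar signal for synchronization goes back at least to [12]. Transmitting a vector along a rotating direction is used for linear consensus in [13], where all agents are given the same function of time. The asymptotic-phase argument is classical [14].

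The new point is how to dispense with a common clock. Clock phases live on a circle, where global agreement meets topological obstacles [15], [16]. We let the amplitude of the clock equal the distance of the exosystem state from an equilibrium. The phase is then undefined only when there is nothing to transmit. The resulting cone is made globally attractive by a Lipschitz vector field that creates no spurious steady states.

Section 2 states the problem and Section 3 proves the main result. Section 4 examines the exchange of the reference itself. Heterogeneous agents are treated in Section 5, and examples are given in Section 6.

## 2. Problem statement

### 2.1 Communication graphs

There are $N\ge2$ agents and constant weights $a_{kj}\ge0$. Agent $k$ transmits a scalar $\zeta_k$ and receives only
$$\nu_k=\sum_{j=1}^N a_{kj}(\zeta_j-\zeta_k),\tag{1}$$
so that $\nu=-L\zeta$, with $L$ the Laplacian. As in [3], the graph is *connected* if some node has a directed path to every other node. In that case $0$ is a simple eigenvalue of $L$, and the other eigenvalues have positive real parts. There is also a vector $\omega$ with $\omega^TL=0$, $\omega_k\ge0$ and $\sum_k\omega_k=1$.

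### 2.2 Problem formulation

The outputs of the agents are to agree asymptotically on an output of a prescribed exosystem
$$\dot w=s(w),\qquad y^*=\vartheta(w),\qquad w\in\mathbb R^d,\quad y^*\in\mathbb R,\tag{2}$$
where $s$ and $\vartheta$ are locally Lipschitz.

A *global attractor* of a locally Lipschitz system on a Euclidean space is a compact set that is invariant in both time directions and globally asymptotically stable. We use three standard facts [17]. A global attractor attracts compact sets uniformly. It is the union of the bounded solutions defined on all of $\mathbb R$. It exists whenever solutions are uniformly ultimately bounded. The following properties are also classical.

**Lemma 1.** *A global attractor $W$ contains an equilibrium and is connected. Every continuous map $W\to\mathbb R/\mathbb Z$ lifts to a continuous map $W\to\mathbb R$.*

**Proof.** Let $s$ be the vector field, $\Phi_t$ its flow, and $B$ a closed ball containing $W$ in its interior. No equilibrium or periodic point lies on $\partial B$. Hence the maps $(w-\Phi_t(w))/t$, extended by $-s(w)$ at $t=0$, all have the same degree on $B$. For large $t$ we have $\Phi_t(B)\subset\operatorname{int}B$, so this degree is $1$. Thus $s$ has a zero, which must lie in $W$.

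For every neighborhood $U$ of $W$ there is $T$ with $W\subset\Phi_T(B)\subset U$. Since $\Phi_T(B)$ is connected, so is $W$.

A continuous $\varphi:W\to\mathbb R/\mathbb Z$ extends to some such $U$, and $\varphi\circ\Phi_T$ lifts on the ball $B$. As $\Phi_T$ is a homeomorphism of $W$, the map $\varphi$ lifts on $W$. ◁

### 2.3 Local controllers and communication protocol

Each controller contains a reference generator
$$\dot x_k=gJx_k+F(x_k)+gC^T\nu_k,\qquad \zeta_k=Cx_k,\qquad w_k=\pi(x_k),\tag{3}$$
and a regulator driven by the error $e_k=y_k-\vartheta(w_k)$, where $y_k$ is the output of agent $k$. The generators are identical and their initial states are arbitrary. We write $\mathbf x=(x_1,\dots,x_N)$. The system $\dot x=gJx+F(x)$ is called the *free generator*.

## 3. Consensus in a homogeneous network of reference generators

**Assumption 1.** The graph is connected.

**Assumption 2.** The exosystem (2) has a global attractor $W$.

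The input-to-state stability assumed in [3] implies Assumption 2, by setting the input to zero.

We begin with two normalizations. By Lemma 1, a translation gives $0\in W$ and $s(0)=0$.

Next, choose $r_0$ with $W\subset\{|w|<r_0\}$. Let $\Lambda(r)\ge1$ be a continuous nondecreasing bound for both $|s|$ and the Lipschitz constant of $s$ on the ball of radius $r+1$. Set
$$\alpha(r)=\int_r^\infty\frac{e^{-\tau}}{\Lambda(\tau)}\,d\tau,\qquad \bar s(w)=\min\Big\{1,\frac{\alpha(|w|)}{\alpha(r_0)}\Big\}\,s(w).$$
Both $\alpha$ and $|\alpha'|$ are bounded by $1/\Lambda$. Hence $\bar s$ is globally Lipschitz, with constant $\ell=2/\alpha(r_0)$. It has the same forward orbits as $s$, so $W$ is still its global attractor. Moreover $\bar s=s$ for $|w|\le r_0$. Every solution of $\dot w=\bar s(w)$ is therefore, after a finite time, a solution of (2).

We now define (3). Let
$$J_0=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad Q=\operatorname{diag}\big(2J_0,3J_0,\dots,(\lfloor d/2\rfloor+1)J_0\big),\qquad J=\operatorname{diag}(J_0,Q),$$
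with a $1\times1$ zero block added to $Q$ if $d$ is odd. The row $C$ has a $1$ in the first position of each block of $J$ and zeros elsewhere. Then $J$ is skew-symmetric with simple eigenvalues, $(C,J)$ is observable, and $e^{2\pi Q}=I$.

Write $x=(p,v)\in\mathbb R^2\times\mathbb R^d$, and $\hat a=a/|a|$ for a nonzero vector $a$. If $\hat p=(\cos\theta,\sin\theta)$, put $R(p)=e^{\theta Q}$. Define
$$m=\min\{|p|,|v|\},\qquad\delta(x)=|v|-|p|,\qquad\pi(x)=m\,R(p)^T\hat v,\qquad\sigma(w)=\hat w^T\bar s(w).$$
For a fixed $\lambda>7\ell$, let
$$F(x)=\begin{pmatrix}\big[\sigma(\pi(x))-\lambda(|p|-m)\big]\,\hat p\\[1mm] R(p)\,\bar s(\pi(x))-\lambda(|v|-m)\,\hat v\end{pmatrix}.\tag{4}$$
A product containing $\hat p$, $R(p)$, $\hat v$ or $\hat w$ is set to zero where that factor is undefined. Neither $\pi$ nor $F$ depends on $g$.

**Lemma 2.** *The maps $\pi$ and $F$ are globally Lipschitz.*

**Proof.** For nonzero vectors,
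$$|\hat a-\hat a'|\le2|a-a'|/|a|.\tag{5}$$
Let $P$ be linear, let $H$ be a Lipschitz matrix function on the unit sphere, and let $b$ be globally Lipschitz and zero on $\ker P$. Then $|b(x)|\le c|Px|$ for some $c$. With $a=Px$ and $a'=Px'$,
$$H(\hat a)b(x)-H(\hat a')b(x')=[H(\hat a)-H(\hat a')]\,b(x)+H(\hat a')\,[b(x)-b(x')].$$
By (5), the map $x\mapsto H(\widehat{Px})b(x)$, extended by zero, is globally Lipschitz. Apply this successively to $m\hat v$, $\pi$, $\sigma$ and the terms of (4). In each case the factor playing the role of $b$ vanishes on the required subspace. ◁

Define
$$A=\{x:\delta(x)=0,\ \pi(x)\in W\},\qquad\mathbf A=\{(x,\dots,x):x\in A\},$$
$$D(\mathbf x)=\max_{k,j}|x_k-x_j|+\max_k|\delta(x_k)|.$$

**Theorem 1.** *Under Assumptions 1 and 2, there are $g^*>0$ and $c>0$ such that the network (1), (3), (4) has the following properties for every $g\ge g^*$.*

1. *The set $\mathbf A$ is its global attractor. On $\mathbf A$ the signals $w_1,\dots,w_N$ coincide, and the signals so obtained are exactly the solutions of (2) in $W$.*
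2. *For every initial state there is a unique solution $w^*$ of $\dot w=\bar s(w)$ such that*
$$D(\mathbf x(t))+\max_k|w_k(t)-w^*(t)|\le c\,e^{-\lambda t}D(\mathbf x(0)),\qquad t\ge0.\tag{6}$$
3. *The map $\mathbf x(0)\mapsto w^*(0)$ is continuous and onto $\mathbb R^d$. The preimage of every open dense set is open and dense.*

By Lemma 1, no design with a global attractor can exclude constant consensus trajectories altogether. Property 3 shows that ours does not favor them: a behavior that holds on an open dense set for the exosystem does so for the network.

The proof uses three more lemmas. For a function on $[0,\infty)$, write $\|\xi\|_\rho=\sup_{t\ge0}e^{\rho t}|\xi(t)|$.

**Lemma 3.** *Let $S$ be skew-symmetric and let $f$ have global Lipschitz constant $L_f<\rho$. Suppose $|\dot x-Sx-f(x)|\le Ee^{-\rho t}$ for $t\ge0$. Then exactly one solution $x^*$ of $\dot x^*=Sx^*+f(x^*)$ has $\|x^*-x\|_\rho<\infty$, and*
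$$\|x^*-x\|_\rho\le E/(\rho-L_f).$$
*If each $x(t)$ depends continuously on a parameter and $E$ is locally bounded, then $x^*(0)$ depends continuously on that parameter.*

**Proof.** Put $e=\dot x-Sx-f(x)$. The conditions on $\xi=x^*-x$ are equivalent to $\|\xi\|_\rho<\infty$ and
$$\xi(t)=-\int_t^\infty e^{S(t-\tau)}\big[f(x+\xi)-f(x)-e\big](\tau)\,d\tau.$$
Since $e^{St}$ is orthogonal, the right side is a contraction of ratio $L_f/\rho$ for $\|\cdot\|_\rho$. This gives existence, uniqueness and the bound.

If $\Phi$ is the unperturbed flow, then
$$|x^*(0)-\Phi_{-t}(x(t))|\le\frac{E}{\rho-L_f}\,e^{-(\rho-L_f)t}.$$
So $x^*(0)$ is a locally uniform limit of continuous functions of the parameter. ◁

**Lemma 4.** *For every $g$, the set $A$ is the global attractor of the free generator, and $\pi$ maps the solutions in $A$ onto the solutions of (2) in $W$. Along every solution, $\delta(t)=e^{-\lambda t}\delta(0)$, and there is a unique solution $w^*$ of $\dot w=\bar s(w)$ with*
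$$|\pi(x(t))-w^*(t)|\le e^{-\lambda t}|\delta(0)|.\tag{7}$$
*The map $x(0)\mapsto w^*(0)$ is continuous, and its restriction to $U=\{p\ne0,\ v\ne0\}$ is open.*

**Proof.** The subspaces $\{p=0\}$ and $\{v=0\}$ are invariant. On them $\pi(x)=0$ and $\dot x=gJx-\lambda x$, so $\dot\delta=-\lambda\delta$. By uniqueness of solutions, $U$ is invariant too.

On $U$, the first component of $F$ is radial, so $\dot\theta=g$. Put $u=e^{-\theta Q}v$ and $w=\pi(x)=m\hat u$. Then
$$\dot u=\bar s(w)-\lambda(|u|-m)\hat u,$$
$$\frac{d|u|}{dt}=\sigma(w)-\lambda(|u|-m),\qquad\frac{d|p|}{dt}=\sigma(w)-\lambda(|p|-m).$$
Subtraction gives $\dot\delta=-\lambda\delta$. Thus $\delta$ keeps its sign, and in either case $\dot m=\sigma(w)$.

Let $s_\perp(w)=(I-\hat w\hat w^T)\bar s(w)$ and $\delta_+=\max\{\delta,0\}$. We have $d\hat u/dt=s_\perp(w)/|u|$ and $|u|=|w|+\delta_+$. Therefore
$$\dot w=\bar s(w)-\Psi(w,\delta_+(t)),\qquad\Psi(w,a)=\frac{a}{|w|+a}\,s_\perp(w).\tag{8}$$
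With $\Psi(0,a)=0$, this equation also holds outside $U$. Since $|\Psi(w,a)|\le\ell a$, Lemma 3 with $S=0$ gives (7), uniqueness, and the continuity of $w^*(0)$.

*The attractor.* The cone $\{\delta=0\}$ is the image of
$$\Gamma(w,\theta)=\big(|w|\cos\theta,\ |w|\sin\theta,\ e^{\theta Q}w\big),$$
and $\pi(\Gamma(w,\theta))=w$. By (8), the solutions on the cone are the curves $\Gamma(w(t),\theta_0+gt)$ with $\dot w=\bar s(w)$. Hence $A=\Gamma(W\times[0,2\pi])$ is compact and invariant, and its solutions project as claimed.

If $\theta$ is the angle of $p$ (arbitrary when $p=0$), then $|x-\Gamma(\pi(x),\theta)|=|\delta(x)|$. Consequently
$$\operatorname{dist}(x,A)\le|\delta(x)|+\sqrt2\,\operatorname{dist}(\pi(x),W).$$
Conversely, since $\delta$ and $\pi$ are Lipschitz, both terms on the right are at most a constant times $\operatorname{dist}(x,A)$. With (7) and the decay of $\delta$, these inequalities transfer stability and global attractivity from $W$ to $A$.

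*Openness.* By (5), $s_\perp$ is $5\ell$-Lipschitz. For $a>0$,
$$\Big|\frac a{|w|+a}-\frac a{|w'|+a}\Big|\,|s_\perp(w)|\le\ell|w-w'|.$$
So the right side of (8) is $7\ell$-Lipschitz in $w$. Two of its solutions with the same $\delta(0)$ satisfy
$$|w(t)-w'(t)|\ge e^{-7\ell t}|w(0)-w'(0)|.$$
As $\lambda>7\ell$, they have the same $w^*$ only if they coincide.

Now $(\theta,\delta,w)$ is a homeomorphism of $U$ onto $S^1\times\mathbb R\times(\mathbb R^d\setminus\{0\})$. For fixed $\theta(0)$ and $\delta(0)$, the map $w(0)\mapsto w^*(0)$ is continuous and injective. It is open by invariance of domain, which proves the last claim. ◁

**Lemma 5.** *Let Assumption 1 hold. In (3), let $J$ be any skew-symmetric matrix, $C$ any row with $(C,J)$ observable, and $F$ any map with global Lipschitz constant $L_F>0$. Fix $\rho\ge4L_F$. There are $g^*$ and $c$ such that, for $g\ge g^*$, each solution of the network determines a unique solution $X$ of the free generator with*
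$$\max_k|x_k(t)-X(t)|\le c\,e^{-\rho t}\max_{k,j}|x_k(0)-x_j(0)|.\tag{9}$$
*The map $\mathbf x(0)\mapsto X(0)$ is continuous and open. If the free generator has a global attractor, its diagonal copy is the global attractor of the network.*

**Proof.** Put $\bar x=\sum_k\omega_kx_k$ and $\tilde x_k=x_k-\bar x$. The vector $\tilde x$ lies in $\mathcal E=\{\sum_k\omega_k\tilde x_k=0\}$, which we equip with the norm $\max_k|\tilde x_k|$. Then
$$\dot{\bar x}=gJ\bar x+\sum_k\omega_kF(x_k),\qquad\dot{\tilde x}=gH\tilde x+\Big(F(x_k)-\sum_j\omega_jF(x_j)\Big)_{k=1}^N,\tag{10}$$
where $H$ is the restriction of $I\otimes J-L\otimes C^TC$ to $\mathcal E$.

The matrix $H$ is Hurwitz, as in [11]. Indeed, its eigenvalues are those of the matrices $J-\lambda_iC^TC$, with $\lambda_i$ a nonzero eigenvalue of $L$. A unit eigenvector $\xi$ of such a matrix has an eigenvalue with real part $-\operatorname{Re}\lambda_i\,|C\xi|^2$. Observability excludes $C\xi=0$.

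Choose $c_0,\mu>0$ with $\|e^{Ht}\|\le c_0e^{-\mu t}$, and let
$$g^*=(\rho+8c_0L_F)/\mu.$$
The last term in (10) has norm at most $2L_F|\tilde x|$. Gronwall's inequality gives $|\tilde x(t)|\le c_0e^{-\rho t}|\tilde x(0)|$. Thus $\bar x$ satisfies the free equation up to an error of at most $L_Fc_0e^{-\rho t}|\tilde x(0)|$. Lemma 3 with $S=gJ$ provides $X$, the continuity of $X(0)$, and (9) with $c=2c_0$. The statement on attractors follows from (9).

For openness, take two solutions with the same $X(0)$ and the same $\tilde x(0)$. Let $a$ and $b$ be the differences of their components $\bar x$ and $\tilde x$. Both have finite $\rho$-norm, and $b(0)=0$. Integrating the first equation of (10) from infinity and the second from zero gives
$$\|a\|_\rho\le\frac{L_F}\rho\big(\|a\|_\rho+\|b\|_\rho\big),\qquad\|b\|_\rho\le\frac{2c_0L_F}{\mu g-\rho}\big(\|a\|_\rho+\|b\|_\rho\big).$$
Both coefficients are at most $1/4$, so $a=b=0$. Hence $\mathbf x(0)\mapsto(X(0),\tilde x(0))$ is a continuous injection between spaces of equal dimension. It is open by invariance of domain, and so is its first component. ◁

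**Proof of Theorem 1.** Apply Lemma 5 with $\rho=\max\{\lambda,4L_F\}$, and then apply Lemma 4 to $X$. Property 1 follows at once.

Since $\delta$ is Lipschitz, (9) at $t=0$ bounds $|\delta(X(0))|$ by a constant times $D(\mathbf x(0))$. Then (7), (9) and the Lipschitz continuity of $\pi$ and $\delta$ give (6), with a constant independent of $g$. Uniqueness holds because distinct solutions of $\dot w=\bar s(w)$ cannot approach each other faster than $e^{-\ell t}$.

The map in property 3 is the composition of the continuous maps of Lemmas 5 and 4. It is onto because the initial state $x_k(0)=\Gamma(w,0)$, $k=1,\dots,N$, gives $w^*(0)=w$. A nonempty open set of initial states is mapped to an open set of values $X(0)$, which meets the open dense set $U$. Its image in $\mathbb R^d$ therefore has nonempty interior and meets every dense set. ◁

*Remark 1.* Assumption 2 cannot be weakened if a global attractor is required. Any locally Lipschitz, time-invariant closed-loop network with a global attractor, whatever it communicates, is itself an exosystem satisfying Assumption 2. By Theorem 1, its set of steady-state consensus signals is also produced by identical generators exchanging one scalar over any connected graph.

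## 4. Consensus when the reference itself is exchanged

In [3] the transmitted signal is the reference output. We first show that this can be achieved approximately for every exosystem.

**Corollary 1.** *Let Assumptions 1 and 2 hold and let $\varepsilon>0$. There are identical globally Lipschitz generators of the form (3), of order at most $d+4$, whose network has a global attractor contained in the diagonal. On this attractor the signals $w_k$ are exactly the solutions of (2) in $W$, and $|\zeta_k-\vartheta(w_k)|\le\varepsilon$.*

**Proof.** If $d$ is odd, append $\dot w_{d+1}=-w_{d+1}$ to (2), so that $J$ is invertible. Let $\bar\vartheta$ agree with $\vartheta$ on $W$ and have global Lipschitz constant $L_\vartheta$. For $\beta,\varepsilon'>0$, consider
$$\dot x_k=gJx_k+F(x_k)+g\varepsilon'C^T\nu_k,\qquad\dot\psi_k=\beta\big(\bar\vartheta(\pi(x_k))-\psi_k\big)+g\nu_k,$$
$$\zeta_k=\psi_k+\varepsilon'Cx_k.$$
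The matrix $\operatorname{diag}(J,0)$ is skew-symmetric and is observable from $(\varepsilon'C,\ 1)$. So Lemma 5 applies.

The free generator is that of Lemma 4 followed by a stable linear filter, and hence has a global attractor. This consists of the solutions with $x(t)\in A$ and
$$\psi(t)=\int_0^\infty\beta e^{-\beta\tau}\vartheta(w(t-\tau))\,d\tau.$$
On it,
$$|\zeta-\vartheta(w)|\le\frac{L_\vartheta}{\beta}\max_W|s|+\sqrt2\,\varepsilon'|C|\max_W|w|.$$
This bound does not depend on $g$. Choose $\beta$ and $\varepsilon'$ to make it at most $\varepsilon$, and then choose $g$ by Lemma 5. ◁

To examine $\varepsilon=0$, consider arbitrary identical generators
$$\dot x_k=f(x_k,\nu_k),\qquad\zeta_k=h(x_k),\qquad x_k\in\mathbb R^n,\tag{11}$$
with $f$ and $h$ locally Lipschitz, coupled by (1) over any graph with $N\ge2$.

**Theorem 2.** *Suppose the network (1), (11) has a global attractor on which $\zeta_1=\dots=\zeta_N$. Let $\mathcal Y$ be the set of signals $\zeta_1:\mathbb R\to\mathbb R$ produced on that attractor, with the topology of locally uniform convergence. Then every continuous map $\mathcal Y\to\mathbb R/\mathbb Z$ lifts to a continuous map $\mathcal Y\to\mathbb R$.*

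**Corollary 2.** *Consider the exosystem*
$$\dot w=w-w^3,\qquad y^*=w-w^3,\qquad W=[-1,1].\tag{12}$$
*Under the hypotheses of Theorem 2, if every signal in $\mathcal Y$ is an output of (12) on $W$, then $\mathcal Y$ contains only the zero signal. In particular, Corollary 1 fails for $\varepsilon=0$, whatever the order of the generators.*

**Proof of Theorem 2.** Let $\mathbf K$ be the attractor of the network. The system $\dot x=f(x,0)$ is the restriction of the network to the diagonal, so it has a global attractor $K$. For $x\in K$, let $Y(x)$ be the output signal of the solution through $x$. The map $Y$ is continuous.

On $\mathbf K$ all the $\nu_k$ vanish. Each component of a solution in $\mathbf K$ is thus a bounded solution of $\dot x=f(x,0)$ defined on $\mathbb R$. Conversely, $N$ such solutions with equal outputs form a bounded solution of the network. Therefore
$$\mathbf K=\{(x_1,\dots,x_N)\in K^N:\ Y(x_1)=\dots=Y(x_N)\},\qquad\mathcal Y=Y(K).$$

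Let $\varphi:\mathcal Y\to\mathbb R/\mathbb Z$ be continuous. By Lemma 1, $\varphi\circ Y$ has a lift $\tilde\varphi:K\to\mathbb R$. On $\mathbf K$, the continuous function $\tilde\varphi(x_1)-\tilde\varphi(x_2)$ takes integer values, and it vanishes on the diagonal. Since $\mathbf K$ is connected, it vanishes identically.

If $Y(x)=Y(x')$, then $(x,x',\dots,x')\in\mathbf K$, and so $\tilde\varphi(x)=\tilde\varphi(x')$. As $K$ is compact, $Y$ is a quotient map. Hence $\tilde\varphi$ descends to a continuous lift of $\varphi$. ◁

**Proof of Corollary 2.** Let $y_w$ be the output of (12) with initial state $w\in W$. We have $y_{-1}=y_0=y_1=0$, and $w=\int_{-\infty}^0y_w(t)\,dt$ for $|w|<1$. Thus $y_w\mapsto w\bmod1$ is well defined. It is continuous because $w\mapsto y_w$ is a quotient map.

Suppose $\mathcal Y$ contains a nonzero signal. By symmetry, take it to be $y_w$ with $0<w<1$. Being closed and shift invariant, $\mathcal Y$ then contains $y_w$ for all $w\in[0,1]$. If $\tilde\varphi$ is the lift given by Theorem 2, then $\tilde\varphi(y_w)-w$ is continuous and integer valued on $[0,1]$, hence constant. This contradicts $y_0=y_1$. ◁

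Unlike the obstructions in [15], [16], this one occurs on a Euclidean state space. It lies in the set of signals to be produced.

## 5. Consensus in a heterogeneous network

We now attach the generators of Theorem 1, with $g\ge g^*$ fixed, to agents of the form treated in [3]:
$$\dot z_k=f_k(z_k,y_k),\qquad\dot y_k=q_k(z_k,y_k)+b_k(z_k,y_k)u_k,\qquad b_k\ge\bar b_k>0.\tag{13}$$
In this section $s,\vartheta,f_k,q_k,b_k$ are smooth. Let $\mathbf X$ and $Z_k$ be compact sets of initial values of $\mathbf x$ and $z_k$. The weak minimum-phase assumption of [3], written for the present generators, is the following.

**Assumption 3.** For each $k$, the system
$$\dot w=s(w),\qquad\dot z_k=f_k(z_k,\vartheta(w))\tag{14}$$
has an asymptotically stable compact invariant set $\mathcal A_k$. For the cascade formed by the generator network and $\dot z_k=f_k(z_k,\vartheta(w_k))$, the set
$$\mathcal B_k=\{(\mathbf x,z_k):\mathbf x\in\mathbf A,\ (\pi(x_k),z_k)\in\mathcal A_k\}$$
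is asymptotically stable, and its domain of attraction contains $\mathbf X\times Z_k$.

This holds for all $\mathbf X$ and $Z_k$ if $\dot z_k=f_k(z_k,y_k)$ is input-to-state stable relative to a compact set. Both cascades are then uniformly ultimately bounded, and one takes their global attractors.

The input that keeps $e_k=0$ in steady state is
$$u_k^*(w,z_k)=\frac{\nabla\vartheta(w)\cdot s(w)-q_k(z_k,\vartheta(w))}{b_k(z_k,\vartheta(w))}.$$
We use the following result of Marconi, Praly and Isidori [4] (see also [3, Proposition 2]). For the smooth system (14) and its asymptotically stable compact invariant set $\mathcal A_k$, there are a Hurwitz matrix $M_k$, a column $G_k$ and a continuous function $\gamma_k$ such that, along every solution in $\mathcal A_k$,
$$u_k^*(t)=\gamma_k\Big(\int_{-\infty}^te^{M_k(t-\tau)}G_ku_k^*(\tau)\,d\tau\Big).\tag{15}$$
Saturating $\gamma_k$ outside the range of $u_k^*$ on $\mathcal A_k$, we may take it bounded. The regulator is that of [3], [4]:
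$$\dot\eta_k=M_k\eta_k+G_ku_k,\qquad u_k=\gamma_k(\eta_k)-\kappa_k(e_k).\tag{16}$$

**Theorem 3.** *Let Assumptions 1–3 hold, with smooth data. Fix compact sets of initial values for the $y_k$ and $\eta_k$. There are continuous functions $\kappa_k$ such that all closed-loop solutions starting in the prescribed sets are bounded and satisfy*
$$\lim_{t\to\infty}|y_k(t)-\vartheta(w^*(t))|=0,\qquad k=1,\dots,N,$$
*uniformly in the initial state, where $w^*$ is given by Theorem 1.*

**Proof.** We adapt the high-gain argument of [4], since our generators are only Lipschitz. By (6), it suffices to show that $e_k\to0$ uniformly. Drop the index $k$, and put $r=\vartheta(\pi(x_k))$ and $\xi=(\mathbf x,z)$. With $y=r+e$, the state $\xi$ obeys a locally Lipschitz equation with input $e$. Almost everywhere,
$$\dot e=\Delta-b(z,y)\kappa(e),\qquad\Delta=q(z,y)+b(z,y)\gamma(\eta)-\dot r.$$

*Step 1: boundedness.* By the converse Lyapunov theorem [18], there is a smooth proper function $V\ge0$ on the domain of attraction of $\mathcal B$, vanishing exactly on $\mathcal B$, with $\dot V\le-V$ when $e=0$. Let $V\le V_0$ on $\mathbf X\times Z$, and set $\Omega=\{V\le V_0+2\}$. Let $e_0>1$ exceed all initial values of $|e|$.

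For $\xi\in\Omega$ and $|e|\le e_0$ we have
$$\dot V\le-V+c_1|e|,\qquad|\Delta|\le c_2,$$
with constants $c_1\ge1$ and $c_2$ independent of $\kappa$. Put $\epsilon=1/c_1$. Take $\kappa$ odd, with
$$\bar b\,\kappa(e)\ge c_2+c_1e_0^2\qquad\text{for }e\ge\epsilon.\tag{17}$$
Then $|e|$ falls to $\epsilon$ within time $1/(c_1e_0)$, during which $V$ grows by at most $1$. Afterwards $|e|\le\epsilon$ and $\dot V\le-V+1$. Thus $V\le V_0+1$ at all times. Since $u$ is bounded and $M$ is Hurwitz, $\eta$ is uniformly bounded as well.

*Step 2: choice of $\kappa$.* Set
$$I=\int_r^y\frac{d\tau}{b(z,\tau)},\qquad\chi=\eta-GI.$$
Differentiation eliminates $u$:
$$\dot\chi=M\chi+MGI+G\Big[\frac{\dot r}{b(z,r)}-\frac{q(z,y)}{b(z,y)}-\frac{\partial I}{\partial z}f(z,y)\Big].\tag{18}$$
If $\mathbf x\in\mathbf A$, then $\dot r=\nabla\vartheta(w)\cdot s(w)$. If moreover $e=0$, the forcing term in (18) equals $Gu^*$.

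For $0<a\le\epsilon$, consider all continuous inputs $e:\mathbb R\to[-a,a]$ and all corresponding solutions $\xi:\mathbb R\to\Omega$. These have $\mathbf x(t)\in\mathbf A$. Let $\chi$ be the bounded solution of (18), and put $\eta=\chi+GI$. Denote by $\varrho(a)$ the supremum of $|\Delta(t)|$ over these data and over $t$. The function $\varrho$ is bounded, nondecreasing and independent of $\kappa$.

We claim that $\varrho(a)\to0$ as $a\to0$. Otherwise, after time shifts, there are data with $a_i\to0$ and $|\Delta_i(0)|$ bounded away from zero. By the Arzelà–Ascoli theorem, a subsequence of $\xi_i$ converges locally uniformly to a solution $\mathbb R\to\Omega$ with $e=0$. This solution lies in $\mathcal B$, because $V$ is bounded along it and $\dot V\le-V$. By dominated convergence,
$$\eta_i(0)\to\int_{-\infty}^0e^{-M\tau}Gu^*(\tau)\,d\tau.$$
Then (15) gives $\Delta_i(0)\to0$, a contradiction.

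We can therefore choose a continuous odd $\kappa$ that satisfies (17) and $\bar b\,\kappa(a)>\varrho(a)$ on $(0,\epsilon]$.

*Step 3: convergence.* If $e$ does not tend to zero uniformly, there are closed-loop solutions and times $t_i\to\infty$ with $|e_i(t_i)|$ bounded away from zero. A subsequence of the shifted solutions converges to a bounded closed-loop solution on $\mathbb R$, with $\xi(t)\in\Omega$ and $a=\sup_t|e(t)|\in(0,\epsilon]$.

Along it, $|\Delta|\le\varrho(a)<\bar b\,\kappa(a)$. By continuity of $\kappa$, there are $a'\in(0,a)$ and $c_3>0$ such that $d|e|/dt\le-c_3$ whenever $|e|\ge a'$. Going backward from a time at which $|e|>a'$, we find that $|e|$ exceeds $a$. This is a contradiction. ◁

## 6. Examples

*An exosystem whose copies cannot be synchronized through any scalar output.* Let $\dot w=(1-|w|^2)w$ on $\mathbb R^2$. Its global attractor is the unit disk, and the unit circle consists of equilibria. Every continuous scalar function takes equal values at two distinct points of that circle. Copies placed at those points receive $\nu_k=0$ and remain apart under any coupling that vanishes with $\nu_k$. Theorem 1 nevertheless gives globally synchronizing generators of order four.

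*An unobservable chaotic exosystem.* The Lorenz system with the classical parameters has a global attractor. Its third coordinate does not distinguish the solution through $(w_1,w_2,w_3)$ from the one through $(-w_1,-w_2,w_3)$. With this output, no change of coordinates puts the system in the form required in [3]. Theorem 1 applies with generators of order five.

*The Van der Pol oscillator of [3].* Here $W$ is the closed region bounded by the limit cycle, and every nonzero solution converges to the cycle. By property 3 of Theorem 1, the references converge to a common oscillation on the cycle for an open dense set of initial states of the network.

## 7. Conclusions

On a fixed connected graph, the existence of a global attractor is the only property that a locally Lipschitz exosystem needs for global synchronization through a scalar channel. Combined with the regulators of [4], this gives semiglobal output consensus for smooth, weakly minimum-phase agents of relative degree one, on any smooth exosystem with a global attractor.

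The generators are Lipschitz but in general not differentiable. Their gain depends on the graph, as in [3], and their carrier frequencies grow with that gain. Exact exchange of the reference output is subject to the obstruction of Theorem 2. We do not know whether it is always possible for observable exosystems.
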